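# No Bounded Sample Fairly Selects the A/B-Test Winner Among Three Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fair policy selection when one policy counts as better than another if it is more likely to win an A/B test between them. With two policies, running one such test is a fair algorithm. We ask what happens with three. We show that, apart from some degenerate reward sets, a fair algorithm with a bounded sample size must output every policy with the same probability in every environment. This holds even on-policy, and even if cyclic comparisons are ruled out in advance. We then determine how far from bounded the sample size must be. For regular $\omega$, strict fairness is compatible with a sample-size tail of $e^{-\omega(n)}$ exactly when $\int_1^\infty\sqrt{\omega(n)}\,n^{-3/2}\,dn<\infty$. Finally, we give an off-policy algorithm that attains every such tail, with an expected sample size polylogarithmic in the number of policies.

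## 1 INTRODUCTION

In this paper, we ask whether the policy that would win its A/B tests can be selected fairly. Doroudi, Thomas, and Brunskill (2017) call a selection algorithm *fair* if the best candidate is its most likely output. They observed that on-policy Monte Carlo estimation is unfair when policies are ranked by expected return, and they proposed an ordering $\succ_{\mathrm{MC},m}$ that prefers whichever of two policies is more likely to win an A/B test with $m$ trajectories per side. For two policies, the test itself is then fair by definition. Our main finding is that this has no analogue for three policies: *an algorithm with a bounded sample size can be fair only by favoring no policy at all*.

We first identify exactly the bandit models in which this happens. The ordering can have cycles, and Doroudi et al. introduced transitive fairness to handle them, but our result holds even when fairness is demanded only in environments without cycles. We also show that, for algorithms with the usual $1/\sqrt n$ accuracy, worst-case unfairness does not vanish as the sample grows.

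We then restore fairness by making the sample size random, and find the exact condition on its tail. For example, a tail of $\exp(-n/\ln^a n)$ is achievable if and only if $a>2$. Our algorithm works off-policy and can draw its sample size before seeing any data. The guarantees of Doroudi et al. for this ordering (their Theorems 6.3 and D.1) rest on a lower bound on the effect size. Our fairness guarantee needs none.

In dueling bandits, a policy that beats every rival is called a Condorcet winner. That literature studies regret and the cost of identifying the winner with high probability (Yue et al., 2012; Saad et al., 2026), whereas fairness also constrains an algorithm when the margins are too small to detect. The closest negative results we know concern sports. Schwenk (2000) showed that seeded knockouts can favor a weaker player, and Hegarty et al. (2018) studied the same failure for symmetric formats in which throwing a match never helps. These works concern the existence of unfair formats, while we rule out every nontrivial fair one. Our analysis of random sample sizes builds on Bernoulli factories (Keane and O'Brien, 1994), where exponential tails correspond to analytic functions (Nacu and Peres, 2005) and polynomial tails to Hölder functions (Holtz et al., 2011). The threshold for fairness lies between these regimes.

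## 2 BACKGROUND

There are $k\ge2$ candidate policies $\pi_1,\dots,\pi_k$ for an unknown episodic environment. The *return* of a trajectory is its total reward, and $P_i$ is the distribution of the return under $\pi_i$.

### 2.1 THE MONTE CARLO ORDERING

Fix a test size $m\ge1$. For independent $X_s\sim P$ and $Y_s\sim Q$, let
$$B(P,Q)=\mathbf E\,\operatorname{sgn}\Big(\sum_{s=1}^m X_s-\sum_{s=1}^m Y_s\Big),$$
with $\operatorname{sgn}0=0$. The *margin* of $\pi_i$ over $\pi_j$ is $b_{ij}=B(P_i,P_j)=-b_{ji}$, and $\pi_i\succ_{\mathrm{MC},m}\pi_j$ means $b_{ij}>0$. Policy $\pi_i$ is *optimal* if $b_{ij}>0$ for all $j\ne i$, and its *gap* is then $\min_{j\ne i}b_{ij}$. An environment is *ranked* if $\succ_{\mathrm{MC},m}$ is a strict linear order on the candidates.

### 2.2 ON-POLICY AND OFF-POLICY DATA

Our negative results use the *bandit model* $(k,\mathcal R,m)$. Policy $\pi_i$ pulls arm $i$, and rewards lie in a known finite set $\mathcal R\subset\mathbb R$ with $|\mathcal R|\ge2$. An environment is a tuple $\theta=(P_1,\dots,P_k)$ of distributions on $\mathcal R$, and $\Theta$ is the set of all such tuples.

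In each *round* the algorithm sees one independent reward from every arm. It may randomize, it stops after an almost surely finite number $N$ of rounds, and it then outputs a policy or abstains. One round can simulate one trajectory of any behavior policy or adaptive experiment, so our negative results cover those settings too.

Our algorithm applies to any episodic environment. It receives independent trajectories $\tau$ from a known behavior policy $\pi_b$ whose support covers the candidates, and $N$ then counts trajectories. We assume a known bound $W$ on the importance weights $w_i(\tau)$, the likelihood ratios of $\tau$ under $\pi_i$ and $\pi_b$.

## 3 FAIR SELECTION OF AN A/B-TEST WINNER

Let $p_i(\theta)$ be the probability that an algorithm outputs $\pi_i$ in environment $\theta$. The first two notions below are those of Doroudi et al.

**Definition 3.1.** An algorithm is *fair* if $p_i\ge p_j$ whenever $\pi_i$ is optimal, and *strictly fair* if these inequalities are strict for $j\ne i$. It is *blind* if $p_1=\dots=p_k$ in every environment. Its *unfairness* $U$ is the supremum over ranked environments of $\max_j p_j-p_{i^*}$, where $\pi_{i^*}$ is optimal.

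Every fair algorithm has $U=0$. Blind algorithms, such as always abstaining, are fair but useless.

The obvious extension of an A/B test runs all the policies and picks the highest total. Table 1 shows that this is unfair, by a paradox of the kind described by Blyth (1972). With $m=1$ the environment is ranked and $\pi_1$ is optimal, since $b_{12}=0.10$, $b_{13}=0.12$ and $b_{23}=0.01$. Yet $\pi_1$ is the least likely output.

Table 1: Reward distributions, and the probability of having the highest reward in one round when ties are broken uniformly.

| | $R=0$ | $R=1/2$ | $R=1$ | Selected |
|---|---|---|---|---|
| $\pi_1$ | 0 | 1 | 0 | 0.308 |
| $\pi_2$ | 0.55 | 0 | 0.45 | 0.351 |
| $\pi_3$ | 0.56 | 0 | 0.44 | 0.341 |

A better rule repairs this example. We show next that no rule does once a fourth reward is possible, or once $m\ge2$.

## 4 UNFAIRNESS OF BOUNDED SAMPLES

Call the model $(k,\mathcal R,m)$ *degenerate* if $k=2$, or $|\mathcal R|=2$, or both $|\mathcal R|=3$ and $m=1$. Call an algorithm *bounded* if $N$ never exceeds some constant, which may be arbitrarily larger than $m$.

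### 4.1 FAIR ALGORITHMS ARE BLIND

**Theorem 4.1.** *In a degenerate model there is a bounded, strictly fair algorithm. In every other model, each bounded algorithm with $U=0$ is blind.*

All proofs are in the Supplementary Material. They also show that the degenerate models are exactly those containing no cycle. So the mere possibility of a cycle prevents strict fairness on the environments that have none.

The obstruction sits at a three-way tie near which $b_{12}$, $b_{23}$ and $b_{31}$ vary independently. Negating these margins reverses the ranking, and this symmetry forces the leading Taylor terms of $p_1,p_2,p_3$ to respect the whole ranking. Each $p_i-p_j$ must then follow the sign of $b_{ij}$. We show that no nonzero polynomials summing to zero can do so. Hence $p_1-p_2$ vanishes to infinite order at the tie. For a bounded algorithm it is a polynomial, so it vanishes everywhere.

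### 4.2 MORE DATA DOES NOT REMOVE UNFAIRNESS

With $n$ rounds, pairwise majority votes reliably find an optimal policy whose gap is a large multiple of $1/\sqrt n$. No algorithm with accuracy of this order is even asymptotically fair.

**Theorem 4.2.** *Fix a nondegenerate model and $K,\epsilon>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$. If an algorithm has $N\le n$ and outputs the optimal policy with probability at least $1/3+\epsilon$ in every ranked environment with gap at least $K/\sqrt n$, then $U\ge c$.*

The constant $c$ comes from a compactness argument. It is not explicit and may be very small, but it does not depend on $n$.

## 5 GUARANTEEING FAIRNESS WITH A RANDOM SAMPLE SIZE

Let $\omega:[1,\infty)\to[0,\infty)$ be nondecreasing. An algorithm *has tail* $\omega$ if there is a constant $C$ such that $\Pr(N>n)\le Ce^{-\omega(n)}$ for all $n\ge1$ and all environments. We call $\omega$ *regular* if $\omega(e^u)$ is convex for large $u$. This includes polynomial, stretched exponential and exponential tails. Define
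$$\Lambda(\omega)=\int_1^\infty\frac{\sqrt{\omega(n)}}{n^{3/2}}\,dn .$$

**Theorem 5.1.** *Fix a nondegenerate model and a regular $\omega$. If $\Lambda(\omega)=\infty$, every algorithm with tail $\omega$ and $U=0$ is blind. If $\Lambda(\omega)<\infty$, there is a strictly fair algorithm with tail $\omega$.*

Thus a Poisson or geometric sample size does not help, and neither does any adaptive stopping rule with tail probabilities $O(\exp(-n/\ln^2n))$. The positive half follows from a stronger statement, which needs no regularity.

**Theorem 5.2.** *Let $\Lambda(\omega)<\infty$, $\Delta\in(0,1]$ and $\delta\in(0,1/2]$. In the off-policy setting, Algorithm 1 has the following properties.*

1. *It is strictly fair and never abstains. If no policy is optimal, its output is uniform.*
2. *If the gap is at least $\Delta$, it outputs the optimal policy with probability at least $1-\delta$.*
3. *Its sample size is independent of the data, has tail $\omega$, and satisfies*
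$$\mathbf E N\le C_\omega\,\frac{mW\ln k\,\ln(k/\delta)}{\Delta^2},$$
*where $C_\omega$ depends only on $\omega$.*

A wrong guess of $\Delta$ affects accuracy but never fairness. The algorithm has two ingredients.

### 5.1 SIMULATING A/B TESTS

We obtain on-policy returns by rejection sampling, a standard device in offline evaluation (e.g., Mandel et al., 2016). A *block* consists of two halves of $\lceil 8mW\rceil$ trajectories each. For a pair $i<j$, keep each trajectory in the first half with probability $w_i(\tau)/W$, and each in the second with probability $w_j(\tau)/W$.

If both halves retain at least $m$ trajectories, let $X_{ij}$ be the sign of the difference between the total returns of the first $m$ in each. If either retains fewer, or the totals tie, let $X_{ij}$ be a uniform sign. Set $X_{ji}=-X_{ij}$. We check in Supplementary Material D that
$$\mathbf E X_{ij}=\rho\, b_{ij}\quad\text{for a constant }\rho\in[1/2,1]. \tag{1}$$
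One block serves all pairs. Policy $\pi_i$ *sweeps* a set of blocks if, for every $j\neq i$, the sum of $X_{ij}$ over those blocks is positive.

### 5.2 A ONE-SIDED COIN

The second ingredient erases a negative bias exactly while keeping a positive one.

**Lemma 5.3.** *If $\Lambda(\omega)<\infty$, there is a procedure* `Coin` *that draws a random number $M$, reads $M$ independent signs with unknown common mean $x$, and returns a sign with mean $g(x)$. The function $g$ is continuous, zero on $[-1,0]$ and positive on $(0,1]$. Moreover $\mathbf EM<\infty$, and $\Pr(M>n)=O(e^{-\omega(sn)})$ for every fixed integer $s\ge1$.*

Algorithm 1 nominates a policy and tests it with this coin. Every non-optimal nominee is returned with probability exactly $1/k$, however good or bad it is. The coin reads from two sources, and every call uses fresh blocks. `Duel`$(i,j)$ returns $X_{ij}$ from one block. `Sweep`$(i)$ returns $+1$ if $\pi_i$ sweeps $n_2$ blocks and $-1$ otherwise.

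**Algorithm 1** Off-Policy Fair Selection for $\succ_{\mathrm{MC},m}$

**Require:** $\pi_1,\dots,\pi_k,\ \Delta,\ \delta$

1. Set $\gamma\leftarrow\frac12\min_{[1/2,1]}g$ and $H\leftarrow\lceil8\gamma^{-2}\ln(3k/\delta)\rceil$. Let $\alpha_0$ be the probability that $H$ uniform signs average at least $\gamma/2$.
2. Let $n_1$ and $n_2$ be the least odd integers that are at least $8\Delta^{-2}\ln(3k/\delta)$ and $8\Delta^{-2}\ln(4k)$, respectively.
3. Draw $n_1$ blocks. Let $\pi_I$ be the policy that sweeps them, or $\pi_1$ if none does. With probability $\delta/3$, replace $I$ by a uniform index.
4. For $h=1,\dots,H$: with probability $1-1/k$ set $Y_h\leftarrow\texttt{Coin}(\texttt{Sweep}(I))$, and otherwise set $Y_h\leftarrow\prod_{j\ne I}\texttt{Coin}(\texttt{Duel}(I,j))$.
5. If the $Y_h$ average at least $\gamma/2$, **return** $\pi_I$.
6. **Return** $\pi_I$ with probability $(1/k-\alpha_0)/(1-\alpha_0)$, and otherwise a uniformly chosen other policy.

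### 5.3 PAIRWISE GAMES

Suppose instead that $k\ge3$ players have arbitrary unknown pairwise win probabilities $(1+b_{ij})/2$, and that a round contains one independent game for each pair. The conclusions of Theorems 4.1, 4.2 and 5.1 for nondegenerate models hold here with the same proofs. The margins are now free coordinates, so the tie required by Lemma A.2 is immediate, and a round plays the role of a block.

In particular, consider any tournament format of bounded length in which a player favored against every rival is always a most likely champion. That format gives all players equal chances, whatever their strengths.

## 6 CONCLUSION

We asked whether the ordering that makes a two-policy experiment fair admits fair selection among three. Outside the degenerate models, a bounded sample allows only blind selection, and a single integral determines which random sample sizes allow strict fairness. We have not optimized $C_\omega$, and we do not know whether the factor $\ln k$ in Theorem 5.2 is needed. An explicit constant in Theorem 4.2 would show how much the obstruction matters in practice.

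## References

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68(3):333–382, 2006.

C. R. Blyth. Some probability paradoxes in choice from among random alternatives. *Journal of the American Statistical Association*, 67(338):366–373, 1972.

S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica*, 51(4):1065–1092, 1983.

S. Doroudi, P. S. Thomas, and E. Brunskill. Importance sampling for fair policy selection. In *Uncertainty in Artificial Intelligence*, 2017.

P. Hegarty, A. Martinsson, and E. Wedin. The "no justice in the universe" phenomenon: Why honesty of effort may not be rewarded in tournaments. arXiv:1803.00823, 2018.

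O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33:331–363, 2011.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. In *AAAI*, 2016.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

A. J. Schwenk. What is the correct way to seed a knockout tournament? *American Mathematical Monthly*, 107(2):140–150, 2000.

Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

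# SUPPLEMENTARY MATERIAL

We put coordinates on $\Theta$ by dropping one probability per arm. Its interior consists of the environments with full support. Constants $C$ may change from line to line.

## A THREE-WAY TIES

Write $b=(x,y,z)$ for $(b_{12},b_{23},b_{31})$. Let $\mathcal O\subset\mathbb R^3$ be the set of points whose coordinates are nonzero and not all of one sign. Its six octants correspond to the six rankings of $\{1,2,3\}$.

**Lemma A.1.** *Let $q_1,q_2,q_3$ be real $C^\infty$ functions near $0\in\mathbb R^3$. Suppose $q_i(b)\ge q_j(b)$ for all $j$ whenever $b\in\mathcal O$ ranks $i$ first. Then $q_1,q_2,q_3$ have the same Taylor series at $0$.*

*Proof.* Suppose not, and let $r\ge0$ be the lowest degree at which the series differ. Let $h_i$ be the degree-$r$ homogeneous part of $q_i$. Since
$$h_i(b)-h_j(b)=\lim_{t\downarrow0}t^{-r}\big(q_i(tb)-q_j(tb)\big),$$
the $h_i$ satisfy the same hypothesis. We show that they are equal, which is a contradiction. Note that if $b$ gives the ranking $(i,j,l)$, then $-b$ gives $(l,j,i)$.

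Suppose $r$ is even. On the octant with ranking $(i,j,l)$, the hypothesis at $b$ gives $h_i\ge h_l$, and the hypothesis at $-b$ gives $h_l\ge h_i$. So $h_i=h_l$ as polynomials, for every pair $i,l$.

Suppose $r$ is odd. On the same octant, the hypotheses at $b$ and $-b$ give $h_i\ge h_j\ge h_l$. Thus $F=h_1-h_2$, $G=h_2-h_3$ and $H=h_3-h_1$ satisfy
$$F+G+H=0,\qquad xF\ge0,\quad yG\ge0,\quad zH\ge0\quad\text{on }\mathcal O .$$
If $G=H=0$ we are done. Otherwise let $x^s$ be the highest power of $x$ dividing both. Let $G_s(y,z)$ and $H_s(y,z)$ be their coefficients of $x^s$, which are not both zero.

Choose $(y,z)$ with $yz<0$ at which $G_s$ or $H_s$ is nonzero. Then $(x,y,z)\in\mathcal O$ for both signs of $x$, so neither $G$ nor $H$ changes sign as $x$ crosses $0$. Hence $s$ is even.

For $y,z>0$ and $x<0$, the point $(x,y,z)$ lies in $\mathcal O$, so $G,H\ge0$ there. Dividing by $x^s$ and letting $x\uparrow0$ gives $G_s,H_s\ge0$ on the positive quadrant. Therefore $G_s+H_s$ is not the zero polynomial.

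Finally, choose $(y,z)$ with $yz<0$ and $G_s+H_s\neq0$. Then $xF=-x^{s+1}(G_s+H_s)+O(x^{s+2})$ changes sign as $x$ crosses $0$. This contradicts $xF\ge0$ on $\mathcal O$. □

**Lemma A.2.** *Every nondegenerate model has an interior environment $\theta^*$ at which (i) $b_{12}=b_{23}=b_{31}=0$, (ii) the derivative of $\theta\mapsto(b_{12},b_{23},b_{31})$ has rank 3, and (iii) $b_{ij}>0$ whenever $i<j$ and $j\ge4$.*

*Proof.* A distribution with full support has a positive margin over the point mass at $\min\mathcal R$. Given $P_1,P_2,P_3$, we therefore obtain (iii) by choosing full-support $P_4,\dots,P_k$ successively close to that point mass. So assume $k=3$.

It also suffices to work on a subset $\mathcal R'\subset\mathcal R$. Given a solution there, mix each $P_i$ with weight $\epsilon$ of the uniform distribution on $\mathcal R$. By (ii) and the implicit function theorem, for small $\epsilon>0$ a small adjustment of the components on $\mathcal R'$ restores (i), and (ii) persists.

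Call full-support distributions $P,Q$ a *crossing pair* if $B(P,Q)=0$ and the derivatives $\ell_P$ of $B(\cdot,P)$ and $\ell_Q$ of $B(\cdot,Q)$, both taken at $P$, are linearly independent. In that case $(P,P,Q)$ satisfies (i). It also satisfies (ii), because the derivative in direction $(u,v,0)$ is
$$\big(\ell_P(u)-\ell_P(v),\ \ell_Q(v),\ -\ell_Q(u)\big),$$
which ranges over $\mathbb R^3$. Shifting all rewards changes no margin, so three cases remain.

*Case 1: $m=1$ and four rewards.* Here $B(P,Q)=P^\top SQ$, where $S_{ab}=\operatorname{sgn}(a-b)$ is a $4\times4$ matrix of determinant 1. Take $P=(1,1,1,1)/4$ and $Q=(1,2,2,1)/6$. By symmetry, $B(P,Q)=0$. The vectors $SP$ and $SQ$ are linearly independent and both orthogonal to $P$, so no nontrivial combination of them is a constant vector. They are therefore independent as functionals on vectors with zero sum, and $P,Q$ is a crossing pair.

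*Case 2: $m\ge2$ and rewards $\{-\alpha,0,\beta\}$, with $\alpha,\beta>0$ and $\sigma=\operatorname{sgn}(\beta-\alpha)\ne0$.* Describe $P$ by its masses $(u,v)$ at $-\alpha$ and $\beta$, and $Q$ by $(u',v')$. Then $B$ is a polynomial that vanishes at the origin and has linear part $m(v-u-v'+u')$. Near the origin, its zero set is an analytic graph $v'=h(u,v,u')$, where $h$ has linear part $v-u+u'$.

Let $D(u,v,u')$ be the determinant with rows $\ell_P,\ell_Q$, evaluated on this graph. The set where $u,v,u',h>0$ is open and contains $(t,t,t)$ for small $t>0$. Since $D$ is analytic, a crossing pair exists unless $D$ vanishes identically near the origin.

Take $P$ to be the point mass at $0$, and $Q=(t,t')$ with $t>0$ small and $t'=h(0,0,t)=t+O(t^2)$. Let $S$ be a sum of $m$ draws from $Q$. For any $F$ with $F(0)=0$, counting the nonzero draws gives
$$\mathbf EF(S)=m(1-t-t')^{m-1}\big[tF(-\alpha)+t'F(\beta)\big]+\tbinom m2t^2\big[F(-2\alpha)+2F(\beta-\alpha)+F(2\beta)\big]+O(t^3).$$
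The tie condition $\mathbf E\operatorname{sgn}S=0$ thus gives $m(t'-t)=-\sigma m(m-1)t^2+O(t^3)$. It also gives
$$\ell_P=m(-1,1),\qquad \ell_Q=m\big(-\mathbf E\operatorname{sgn}(\alpha+S),\ \mathbf E\operatorname{sgn}(\beta-S)\big).$$
So $D=m^2\,\mathbf EF(S)$ for $F(s)=\operatorname{sgn}(\alpha+s)-\operatorname{sgn}(\beta-s)$. At the points $0,-\alpha,\beta,-2\alpha,\beta-\alpha,2\beta$, this function takes the values $0,-1,1,-2,0,2$. Hence
$$D(0,0,t)=m^3(t'-t)+O(t^3)=-\sigma m^3(m-1)t^2+O(t^3),$$
which is not identically zero.

*Case 3: $m\ge2$ and rewards $\{-1,0,1\}$, after scaling.* Let $P_i$ put mass $(s_i\pm u_i)/2$ on $\pm1$, with $s_i\in(0,1)$. At $u=0$, all margins vanish by symmetry, and
$$\partial b_{ij}/\partial u_i=m\big[\Pr(S=0)+\tfrac12\Pr(|S|=1)\big],$$
where $S$ is a sum of $m-1$ draws from $P_i$ minus $m$ draws from $P_j$. By Fourier inversion, the bracket equals $A_{ij}=A(s_i,s_j)$, where
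$$A(s,t)=\mathbf E\big[(1-sw)^{m-1}(1-tw)^m\big].$$
Here $w=1-\cos\phi$, and $\phi$ has density $(1+\cos\phi)/2\pi$ on $[-\pi,\pi]$. The Jacobian determinant of the three margins with respect to $u$ is
$$m^3(A_{12}A_{23}A_{31}-A_{21}A_{32}A_{13}).$$
It suffices to show that this polynomial in $(s_1,s_2,s_3)$ is nonzero.

If it were zero, setting $s_3=0$ would express $\ln A(s,t)-\ln A(t,s)$ near the origin as a function of $s$ plus a function of $t$. Put $a_r=(m-1)s^r+mt^r$. By the cumulant expansion, the cubic part of $\ln A(s,t)$ is
$$-\tfrac13a_3\,\mathbf Ew^3+\tfrac12a_1a_2\operatorname{Cov}(w,w^2)-\tfrac16a_1^3\,\kappa ,$$
where $\kappa$ is the third cumulant of $w$. The first three moments of $w$ are $1/2,1/2,5/8$, so $\kappa=1/8$. The mixed terms of $a_1a_2$ are symmetric in $s$ and $t$. The coefficient of $s^2t$ in $\ln A(s,t)-\ln A(t,s)$ is therefore
$$\tfrac\kappa2\big[m^2(m-1)-m(m-1)^2\big]=m(m-1)/16\ne0,$$
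a contradiction. □

**Lemma A.3.** *If $U=0$ and the $p_i$ are $C^\infty$ on the interior of $\Theta$, then $p_1-p_2$ and all its derivatives vanish at $\theta^*$.*

*Proof.* By (ii), there are smooth local coordinates $(b,v)$ around $\theta^*$. By (iii), every nearby environment with $b\in\mathcal O$ is ranked, and its optimal policy is the one that $b$ ranks first. Apply Lemma A.1 for each fixed $v$. It shows that $p_1-p_2$ and all its derivatives in $b$ vanish at $(0,v)$ for all nearby $v$. Differentiating these identities in $v$ gives the claim. □

## B UNFAIRNESS PROOFS

**Lemma B.1.** *Let $E$ be an event determined by the first $n$ rounds and the algorithm's own randomness. Then $f(\theta)=\Pr_\theta(E)$ is a polynomial. For $\theta$ in a compact subset of the interior of $\Theta$ and any complex $\zeta$,*
$$|f(\theta+\zeta)|\le f(\theta)^{1/2}\exp\big(Cn\|\zeta\|_\infty^2\big),$$
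*where $C$ depends only on the model and the compact set.*

*Proof.* Summing over the finitely many reward tables $(R_{s,i})$ shows that $f$ is a polynomial. Restore the dropped coordinates so that $\sum_r\zeta_i(r)=0$ for each arm. Then
$$f(\theta+\zeta)=\mathbf E_\theta\Big[\mathbb 1_E\prod_{s\le n}\prod_{i\le k}\Big(1+\frac{\zeta_i(R_{s,i})}{P_i(R_{s,i})}\Big)\Big].$$
The factors are independent, and each has mean squared modulus $1+\sum_r|\zeta_i(r)|^2/P_i(r)$. Apply the Cauchy–Schwarz inequality. □

*Proof of Theorem 4.1.* In a nondegenerate model, $p_1-p_2$ is a polynomial by Lemma B.1, so it is zero by Lemma A.3. Relabeling the policies gives $p_i=p_j$ for every pair.

Now consider the degenerate models. If $k=2$, run one A/B test and break ties uniformly. Then $p_1-p_2=b_{12}$.

In the other two cases, observe one round $(R_1,\dots,R_k)$, choose $i$ uniformly, and accept it as described below. On rejection, output a uniform policy. This adds the same amount to every $p_i$.

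If $|\mathcal R|=2$, a monotone coupling of binomials shows that $b_{ij}$ has the sign of $P_i(\max\mathcal R)-P_j(\max\mathcal R)$. Accepting when $R_i=\max\mathcal R$ is therefore strictly fair.

If $|\mathcal R|=3$ and $m=1$, let $a(R)=\mathbb 1\{R\ne\min\mathcal R\}$ and $s(R)=a(R)+\mathbb 1\{R\ne\max\mathcal R\}$. Let $a_i$ and $s_i\in[1,2]$ be their means under $P_i$. Expanding gives $b_{ij}=a_is_j-a_js_i$, so policies are ordered by $a_i/s_i$, a weighted utility in the sense of Chew (1983). Accept with probability $a(R_i)\prod_{j\ne i}(s(R_j)/2)$. Its mean is $(a_i/s_i)\,2^{1-k}\prod_js_j$, which is strictly largest for an optimal $i$. □

*Proof of Theorem 4.2.* Otherwise there are algorithms satisfying the hypothesis along a sequence $n\to\infty$, with $U\to0$. Write $p^{(n)}_i$ for their output probabilities. Let $L$ be a linear right inverse of the derivative in Lemma A.2(ii), and set
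$$q_i^{(n)}(b)=p_i^{(n)}\big(\theta^*+Lb/\sqrt n\big),\qquad i=1,2,3 .$$
Lemma B.1 bounds these polynomials by $\exp(C\|b\|_\infty^2)$ on $\mathbb C^3$, uniformly in $n$. By Montel's theorem, a subsequence converges locally uniformly to entire functions $q_i$. They are real on $\mathbb R^3$, where $q_1+q_2+q_3\le1$.

For fixed real $b$, the three margins at $\theta^*+Lb/\sqrt n$ equal $b/\sqrt n+O(1/n)$, while the margins in Lemma A.2(iii) have positive limits. If $b\in\mathcal O$, this environment is ranked for large $n$. Since $U\to0$, the $q_i$ satisfy the hypothesis of Lemma A.1. Being entire, they are equal, so $q_1\le1/3$ on $\mathbb R^3$.

At $b=(2K,2K,-2K)$, however, $\pi_1$ has gap at least $K/\sqrt n$ for large $n$. Hence $q_1(b)\ge1/3+\epsilon$, a contradiction. □

## C NECESSITY OF THE TAIL CONDITION

We use the following form of the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8).

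> Let $(A_r)_{r\ge0}$ be positive and log-convex, with $\sum_{r\ge1}A_{r-1}/A_r=\infty$. Suppose $f\in C^\infty[0,1]$ satisfies $|f^{(r)}|\le C^{r+1}A_r$ and $f^{(r)}(0)=0$ for all $r\ge0$. Then $f=0$.

As in Nacu and Peres (2005) and Holtz et al. (2011), we derive smoothness by splitting according to the stopping time. Here we must also track the dependence on the order of the derivative. Note that, by monotonicity,
$$\Lambda(\omega)<\infty\iff\sum_j2^{-j}\sqrt{\omega(4^j)}<\infty. \tag{2}$$

*Proof of Theorem 5.1.* If $\Lambda(\omega)<\infty$, apply Theorem 5.2 with the uniform behavior policy and $W=k$.

Suppose $\Lambda(\omega)=\infty$. Replacing $\omega$ by $\max\{\omega,\omega(n_0)\}$ for a large $n_0$, we may assume that $\psi(u)=\omega(e^u)$ is convex on $[0,\infty)$. Its right derivative $\psi'$ is unbounded, since otherwise $\omega(n)=O(\ln n)$ and $\Lambda(\omega)<\infty$. For integers $r\ge1$, define
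$$K_r=\sup_{n\ge1}n^re^{-\omega(n)},\qquad \nu_r=\min\{n\ge1:\psi'(\ln n)\ge r\},$$
where $n$ is real. The supremum is attained at $\nu_r$. The sequence $A_r=(r!\,K_{r+1})^{1/2}$ is log-convex.

*Step 1: derivative bounds.* Write $p_i=\sum_{j\ge0}f_j$, where $f_j$ is the probability of outputting $\pi_i$ with $N\in(2^{j-1},2^j]$, or with $N\le1$ when $j=0$. The series converges uniformly, so $p_i$ is continuous on $\Theta$.

Fix a compact subset of the interior, and let $\partial^r$ be any partial derivative of order $r\ge1$. Apply Lemma B.1 and Cauchy's estimate on a polydisc of radius $(r/2^j)^{1/2}$. Using $r!\le r^r$, we get
$$|\partial^rf_j|\le r!\,(2^j/r)^{r/2}e^{Cr}f_j^{1/2}\le e^{Cr}\big(r!\,2^{jr}f_j\big)^{1/2}.$$
For $j\ge1$,
$$2^{jr}f_j\le C\,2^{jr}e^{-\omega(2^{j-1})}\le C\,2^{r+1-j}K_{r+1},$$
and $f_0\le e^{\omega(1)}K_{r+1}$. Summing over $j$ shows that $p_i$ is $C^\infty$ in the interior, with $|\partial^rp_i|\le C^{r+1}A_r$ on the compact set.

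*Step 2: divergence.* Let $s_l=\lfloor\psi'(\ln4^l)\rfloor$, so that $\nu_r\le4^l$ exactly when $r\le s_l$. Convexity gives
$$\omega(4^j)\le\omega(1)+\ln4\sum_{l=1}^j(s_l+1).$$
By (2) and subadditivity of the square root, it follows that $\sum_l2^{-l}\sqrt{s_l}=\infty$. Since $\sqrt s\le\sum_{r\le s}r^{-1/2}$,
$$\infty=\sum_l2^{-l}\sqrt{s_l}\le\sum_rr^{-1/2}\sum_{l:\,4^l\ge\nu_r}2^{-l}\le2\sum_r(r\nu_r)^{-1/2}.$$
Evaluating at $n=\nu_{r+1}$ gives $K_r\ge K_{r+1}/\nu_{r+1}$. Hence $A_{r-1}/A_r\ge(r\nu_{r+1})^{-1/2}$, and $\sum_rA_{r-1}/A_r=\infty$.

*Step 3: blindness.* For interior $\theta$, let $f(t)=(p_1-p_2)(\theta^*+t(\theta-\theta^*))$ on $[0,1]$. By Lemma A.3, $f$ and all its derivatives vanish at $0$. By Steps 1 and 2, the Denjoy–Carleman theorem applies, so $p_1(\theta)=p_2(\theta)$. Continuity extends this to all of $\Theta$, and relabeling extends it to every pair. □

## D FAIRNESS PROOFS

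The coin combines two classical devices: infinite convolutions that vanish on a half-line (see Hörmander, 1990, Section 1.3), and Poisson estimators of exponentials (see Beskos et al., 2006).

*Proof of Lemma 5.3.* For each integer $s\ge1$, choose $t_s\ge s$ with $\int_{t_s}^\infty\sqrt{\omega(sn)}\,n^{-3/2}dn\le2^{-s}$. Let
$$\tilde\omega(n)=\Big(\sum_{s:\,t_s\le n}\sqrt{\omega(sn)}\Big)^2 .$$
This function is finite and nondecreasing, $\Lambda(\tilde\omega)\le1$, and $\tilde\omega(n)\ge\omega(sn)$ for $n\ge t_s$. So for the tail bound it suffices to obtain $\Pr(M>n)=O(e^{-\tilde\omega(n)})$. Also $\tilde\omega(n)=o(n)$, because the part of $\Lambda(\tilde\omega)$ beyond $n$ is at least $2\sqrt{\tilde\omega(n)/n}$.

*The function.* Put $L_0=\xi_0=0$ and, for $j\ge1$,
$$L_j=5j+\lceil2\tilde\omega(32\cdot4^j)\rceil,\qquad\xi_j=2^j\sqrt{L_j}.$$
By (2), $\sum_{j\ge1}L_j/\xi_j=\sum_{j\ge1}2^{-j}\sqrt{L_j}<\infty$. In particular $\xi_j=o(4^j)$.

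Let $Z=\sum_{j\ge1}\Gamma_j$, where the $\Gamma_j$ are independent gamma variables with shape $2L_j$ and rate $\xi_j$. Then $\mathbf EZ<\infty$. The sum $\sum_{j\ge2}\Gamma_j$ falls below any positive number with positive probability: control its tail by Markov's inequality and its finitely many other terms directly. Convolving with the density of $\Gamma_1$ shows that $Z$ has a continuous density $f$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Its characteristic function $\varphi$ satisfies
$$|\varphi(\xi)|=\prod_{j\ge1}(1+\xi^2/\xi_j^2)^{-L_j}.$$

*The procedure.* Say that $\xi$ lies in *band* $j\ge1$ if $\xi_{j-1}\le|\xi|<\xi_j$. For such $\xi$, set
$$\lambda=4^j,\qquad\mu=\sqrt{\lambda^2+\xi^2},\qquad a=\arctan(\xi/\lambda),\qquad q(\xi)=|\varphi(\xi)|e^{\mu-\lambda}.$$
Keep only factors $j-1$ (if present) and $j$ of the product, and use $\ln(1+u)\ge u/2$ on $[0,1]$. This gives $|\varphi(\xi)|\le2^{-L_{j-1}}e^{-\xi^2/(2\lambda)}$. Since $\mu-\lambda\le\xi^2/(2\lambda)$, we have $q\le2^{-L_{j-1}}$ on band $j$. Hence, for $j\ge1$,
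$$\int_{\text{band }j+1}q\le2\xi_{j+1}2^{-L_j}\le C\,8^{-j}e^{-\tilde\omega(32\cdot4^j)}. \tag{3}$$
So $A=\int q$ is finite and positive.

`Coin` draws $\xi$ with density $q/A$ and then $M\sim\text{Poisson}(\mu)$. It reads $M$ signs, with sum $S$, and returns a sign whose conditional mean is $\cos(aS-\arg\varphi(\xi))$.

*The mean.* Given $\xi$,
$$\mathbf Ee^{iaS}=\exp\big(\mu(\cos a+ix\sin a-1)\big)=e^{\lambda-\mu}e^{i\xi x}.$$
By Fourier inversion, the output has mean
$$g(x)=\frac1A\int\operatorname{Re}\big(e^{i\xi x}\overline{\varphi(\xi)}\big)\,d\xi=\frac{2\pi}{A}f(x),$$
which has the required properties.

*The cost.* On band $j$ we have $\mu\le C4^j$, so (3) gives $\mathbf EM<\infty$. For large $n$, choose $J$ with $8\cdot4^J\le n<32\cdot4^J$. By (3), the band exceeds $J$ with probability at most $Ce^{-\tilde\omega(n)}$. Otherwise $\mu\le4^J+\xi_J\le n/4$, and Markov's inequality applied to $e^M$ gives
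$$\Pr(M>n\mid\xi)\le e^{(e-1)n/4-n}\le e^{-n/2}\le e^{-\tilde\omega(n)}.\qquad\square$$

*Proof of Theorem 5.2.* We first verify (1). Since $\mathbf E\,w_i(\tau)=1$, the number of trajectories kept in a half block is binomial with parameters $\lceil8mW\rceil$ and $1/W$, in every environment. Given that number, the kept trajectories are independent draws from the target policy. By Chebyshev's inequality, fewer than $m$ are kept with probability at most $8/49$. So (1) holds with $\rho\ge(41/49)^2>1/2$.

We will use Hoeffding's inequality in the following form: the average of $n$ independent signs deviates from its mean by at least $t$ in a given direction with probability at most $e^{-nt^2/2}$. In particular $\alpha_0\le\delta/(3k)$, so Step 6 is well defined.

*Part 1.* Condition on $I=i$. The $Y_h$ are then independent and identically distributed.

Suppose $\pi_i$ is not optimal, so that $b_{ij}\le0$ for some $j\ne i$. The sum of $X_{ij}$ over $n_2$ blocks is positive with probability at most $1/2$. Thus both `Sweep`$(i)$ and `Duel`$(i,j)$ have mean at most zero. By Lemma 5.3, both branches of Step 4 have mean exactly zero, so the $Y_h$ are uniform signs. The algorithm returns $\pi_i$ with probability $\alpha_0+(1/k-\alpha_0)=1/k$, and its output is therefore uniform.

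Suppose $\pi_i$ is optimal. The first branch has nonnegative mean, and the second has mean $\prod_{j\ne i}g(\rho b_{ij})>0$. So Step 5 succeeds with probability strictly above $\alpha_0$. The algorithm returns $\pi_i$ with probability strictly above $1/k$, and the other policies share the remainder equally.

Step 3 gives every index positive probability. Averaging over $I$ proves Part 1.

*Part 2.* Let $\pi_i$ have gap at least $\Delta$, so that $\mathbf EX_{ij}\ge\Delta/2$ for all $j\ne i$. It fails to sweep $n$ blocks with probability at most $ke^{-n\Delta^2/8}$. Hence $\Pr(I\ne i)\le2\delta/3$, and `Sweep`$(i)$ has mean at least $1/2$. Given $I=i$, we then have $\mathbf EY_h\ge(1-1/k)\,2\gamma\ge\gamma$, so Step 5 fails with probability at most $e^{-H\gamma^2/8}\le\delta/3$.

*Part 3.* The number of blocks used depends only on the branches chosen in Step 4 and on the values of $M$. All of these can be drawn in advance. With $d=2\lceil8mW\rceil$ trajectories per block,
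$$\mathbf EN\le d\big(n_1+H(n_2+1)\,\mathbf EM\big).$$
This is the stated bound, because $\gamma$ and $\mathbf EM$ depend only on $\omega$.

Finally, $N\le d\big(n_1+n_2\sum_{l=1}^{Hk}M_l\big)$ for copies $M_l$ of $M$. Put $s=2dn_2Hk$. For large $n$, Lemma 5.3 gives
$$\Pr(N>n)\le Hk\,\Pr(M>n/s)=O(e^{-\omega(n)}).\qquad\square$$
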